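# The Prize-Collecting Generalized Steiner Tree Problem beyond Trees: a Trichotomy for Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hajiaghayi and Jain observed that on a tree the prize-collecting generalized Steiner tree problem is a minimum cut problem. We ask which other networks are tractable, and we answer the question for every minor-closed class of graphs, with arbitrary non-negative edge costs and pair penalties. Three families of graphs decide the answer: 4-cycles sharing one vertex, 4-cycles glued in a row at opposite vertices, and triangles whose sides are replaced by many paths of length two. If a class contains all of the first or all of the second family, the problem is APX-hard on it. Otherwise the problem has a polynomial-time approximation scheme. In that case it is strongly NP-hard if the class contains all of the third family, and solvable in polynomial time if not. The algorithms combine a structure theorem with a linear program that is rounded without loss by two opposite thresholds.

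## 1 Introduction

Consider a carrier that serves pairs of cities, either over links that it builds or by paying a competitor. Geography fixes the map of possible links, while prices and demands change from year to year. For which maps can the carrier compute a cheapest plan efficiently, whatever the prices are?

The carrier faces the *prize-collecting generalized Steiner tree (PCGST)* problem of Hajiaghayi and Jain [12], also called prize-collecting Steiner forest. The input is a graph $G=(V,E)$ with rational edge costs $c_e\ge0$ and rational penalties $\pi_{ij}\ge0$ on pairs of vertices. A solution is a set $F\subseteq E$. Its cost is $c(F)$ plus the penalties of the pairs that $F$ does not connect.

An appendix of [12] solves the problem on trees. It does so by a minimum cut, since the usual dynamic program fails, and so the result gives no hint of how far tractability extends. We determine this. A free edge behaves like a contracted edge and a very expensive edge like a deleted one, so minor-closed classes are the natural setting.

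### 1.1 Related work

For general graphs, [12] gives approximation factors 3 and 2.54, and Ahmadi et al. [1] obtain factor 2. The natural LP has integrality gap at least $9/4$ [13].

The closest result to ours is due to Bateni, Hajiaghayi and Marx [4], who prove that PCGST is APX-hard on series-parallel graphs. Their instance is built from 4-cycles through a common vertex, so the first of our three hard families is essentially theirs. We know of no earlier classification of the cases between trees and series-parallel graphs.

Without penalties the picture is quite different. Steiner forest is polynomial on series-parallel graphs and has a polynomial-time approximation scheme (PTAS) on graphs of bounded treewidth [3]. It is fixed-parameter tractable in the vertex cover number [6, 11] and in the feedback edge number [11]. Its complexity under forbidden subgraphs is studied in [6, 10].

Several of our tools have precedents. Feldmann and Lampis [11] guess which long paths have their ends connected, and then solve cut problems. Joining nearby components at a small cost is an idea of [3]. Our exchange inequality is submodularity on the partition lattice of a three-element set, and Thapper and Živný [15] show in general that linear programming minimizes sums of bounded-arity lattice-submodular functions. Rounding with correlated thresholds is classical, see [5]. The structure of graphs without large wheel or fan minors is studied in [9, 7].

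### 1.2 Our results

For $k\ge1$ we define three series-parallel graphs.

- The *flower* $\Phi_k$ consists of $k$ 4-cycles that share one vertex and are otherwise disjoint.
- The *chain* $\Gamma_k$ consists of the 4-cycles $v_{i-1}a_iv_ib_i$, for $1\le i\le k$.
- The *thick triangle* $\Delta_k$ has three *hubs* and, for each two hubs, $k$ further vertices adjacent to exactly these two.

**Theorem 1** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $\mathcal G$ contains all flowers or all chains, then PCGST on $\mathcal G$ is APX-hard.*
2. *If $\mathcal G$ omits a flower and a chain but contains all thick triangles, then PCGST on $\mathcal G$ is strongly NP-hard and has a PTAS.*
3. *If $\mathcal G$ omits a flower, a chain and a thick triangle, then PCGST on $\mathcal G$ is solvable in polynomial time.*

Here are some special cases.

| Class | PCGST |
|---|---|
| No cycle longer than 3 | polynomial |
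| No cycle longer than 4 | APX-hard |
| Deleting at most two vertices leaves components of size at most 2 | polynomial |
| Vertex cover number at most $k$, for fixed $k\ge3$ | strongly NP-hard, with a PTAS |
| Feedback edge number at most $k$, for fixed $k$ | polynomial |

The degree of our polynomial depends on the class and is very large. Appendix B shows that it cannot be bounded independently of the class, in the sense that there is no $f(k)n^{o(k)}$ algorithm for feedback edge number $k$, assuming the Exponential Time Hypothesis (ETH).

## 2 Preliminary Definitions

Graphs are finite and simple. The *profit* $w(F)$ is the total penalty of the pairs connected by $F$, minus $c(F)$. A solution is optimal exactly when it maximizes profit, and profit is additive over the components of $F$. We write $\mu(U)$ for the largest profit of an edge set of $G[U]$.

A cycle is *long* if it has at least four vertices. Every 2-connected graph with at least four vertices has a long cycle, and so does every graph with a long cycle as a minor. We often use the following observation.

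> (∗) If $k$ connected subgraphs share a vertex $r$, are otherwise disjoint, and each contain a long cycle, then $\Phi_k$ is a minor.

To see this, contract in each subgraph a shortest path from $r$ to the cycle, and shorten the cycle.

A *pocket* is a non-empty set $K\subseteq V$ with $G[K]$ connected. Its set of neighbors outside $K$ is $N(K)$, and $N[K]=K\cup N(K)$. A *port* is a vertex of $K$ with a neighbor outside $K$. Let $K^+$ be $G[K]$ together with a new vertex adjacent to all ports. We call $K$ a **bush** if $K^+$ has no long cycle.

Suppose $K$ has exactly two neighbors $s,t$. Let $H_K$ be $G[N[K]]$ without the edge $st$. All $s$–$t$ paths of $H_K$ use edges from the same sequence of blocks, and they enter and leave each of these blocks at the same two vertices. These are the *main blocks* and their *ends*. The other blocks are *side blocks*. We call $K$ a **strip** if

- every side block has at most three vertices and every main block at most four, and
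- no main block has two internally disjoint paths of length at least two between its ends.

The last condition forces the ends of a main block to be adjacent.

A **frame** is a set $X\subseteq V$ such that every component of $G-X$ is a bush or a strip. A component that is both is treated as a bush. The *order* of the frame is $|X|$ plus the number of its strips. Frames can be recognized in polynomial time.

**Lemma 2** *A bush $K$ has at most two ports. If it has two, they are joined by a bridge of $G[K]$. If it has any, deleting them from $K$ leaves only bushes with one neighbor each.*

**Proof :** A path of length at least two in $G[K]$ between two ports would close a long cycle in $K^+$. Hence any two ports are joined by an edge and by no other path. This excludes three ports. It also shows that each remaining component $K'$ is adjacent to exactly one port. Then $K'^+$ is isomorphic to a subgraph of $G[K]$, so $K'$ is a bush. □

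To *absorb* a bush of a frame is to add its ports to the frame. By Lemma 2 the result is a frame with the same strips. The *root edges* of a bush are the edges leaving it, together with the edge between its ports if it has two.

## 3 Graphs without large flowers and chains

Throughout this section $k\ge3$, and $G$ is connected and has no $\Phi_k$ minor and no $\Gamma_k$ minor. We show that $G$ has a frame of bounded order.

**Lemma 3** *Let $K$ be a pocket with exactly two neighbors $s,t$ that is not a strip. Then (a) contracting some $s$–$t$ path of $H_K$ leaves a long cycle, or (b) $H_K$ has a 4-cycle minor with $s$ and $t$ in opposite branch sets.*

**Proof :** An $s$–$t$ path meets a side block in at most one vertex, so a side block with four or more vertices gives (a). Two internally disjoint paths of length at least two between the ends of a main block give (b).

Otherwise some main block $B$, with ends $u,v$, has at least five vertices and no two such paths. Then $uv$ is an edge. Also $B-u-v$ is connected, because each of its components is adjacent to both $u$ and $v$. Thus $B/uv$ is 2-connected and has at least four vertices. An $s$–$t$ path through $uv$ gives (a). □

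**Lemma 4** *Among pairwise disjoint, pairwise non-adjacent pockets with the same non-empty neighborhood, at most $k$ are not bushes.*

**Proof :** Suppose $K_0,\dots,K_k$ are not bushes. Contract $N[K_0]$ to one vertex and apply (∗) to $K_1^+,\dots,K_k^+$. □

Call a pocket *bad* if it has one or two neighbors and is neither a bush nor a strip. If $K$ is bad then $G[N[K]]$ has a long cycle, by definition for one neighbor and by Lemma 3 for two.

**Lemma 5** *There are no $12k^3(k+1)$ pairwise disjoint bad pockets.*

**Proof :** Suppose there are. Each is adjacent to at most two others, so we can keep a pairwise non-adjacent third of them.

A vertex $s$ lies in fewer than $k$ distinct neighborhoods of kept pockets. Otherwise $k$ of the sets $N[K]$ would meet pairwise in $s$ only, and (∗) would apply. By Lemma 4, $s$ is therefore adjacent to fewer than $k^2$ kept pockets. So we can greedily select $2k(k+1)$ pockets whose sets $N[K]$ are pairwise disjoint.

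Contract each selected $N[K]$ to a marked vertex, and take a minimal tree containing all marked vertices. Its leaves are marked. If there are at least $k$ leaves, contract the non-leaves to one vertex, expand the leaves again, and apply (∗).

Otherwise the tree is a union of fewer than $k$ paths, and one of them has $2k$ marked interior vertices. This path enters and leaves each corresponding $N[K]$ at vertices of $N(K)$. If these two vertices differ, Lemma 3 applies. If they coincide, the one-vertex path has property (a) in $G[N[K]]$. Hence $k$ of the sets have property (a), or $k$ have property (b).

In the first case, join the $k$ paths from (a) into one path of $G$, contract it, and apply (∗). In the second case, contract the stretches of the path between consecutive 4-cycle minors to obtain $\Gamma_k$. Both cases are contradictions. □

The *$m$-fan* is a path on $m$ vertices together with a vertex adjacent to all of them. The $3k$-fan contains $\Phi_k$. The next lemma is known (see [9]), and Appendix A contains a short proof.

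**Lemma 6** *For every $m$ there is an $\ell$ such that every 3-connected graph with a path on $\ell$ vertices has an $m$-fan minor.*

We also use two results of Robertson and Seymour [14]. First, graphs excluding a fixed planar minor have bounded treewidth. Second, if a family of connected subgraphs of a graph of treewidth $h$ has no $m$ disjoint members, then some set of at most $(m-1)(h+1)$ vertices meets all its members.

**Theorem 7** *$G$ has a frame of order at most $p(k)$, where $p(k)$ depends only on $k$.*

**Proof :** In this proof "bounded" means bounded in terms of $k$. Since $\Phi_k$ is planar, Lemma 5 and [14] give a non-empty set $Z$ of bounded size that meets every bad pocket.

Let $W\supseteq Z$ be minimal such that every component of $G-W$ has at most two neighbors. Form $T$ from $G[W]$ by joining the neighbors of each component that has two. Then $T$ is a connected minor of $G$. Form $T'$ from $T$ by making $Z$ a clique.

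We claim that no set $S$ of at most two vertices disconnects $T'$. Otherwise some component $D$ of $T'-S$ misses $Z$. The union of $D$ with the components of $G-W$ adjacent to it has all its neighbors in $S$. Then $W\setminus D$ contradicts the minimality of $W$. So $T'$ is 3-connected or has at most three vertices.

Deleting an edge from a graph with a $(2m+1)$-fan minor leaves an $m$-fan minor. Indeed, the deletion at worst destroys one spoke, or splits the hub or the rim in two, and we keep the better half. Now $T$ has no $3k$-fan minor and $T'$ has boundedly many additional edges. Hence $T'$ excludes a fan of bounded size. By Lemma 6 the paths of $T$ have bounded length, so a depth-first search tree of $T$ has bounded depth. Fix such a tree.

If a pocket $K$ meets $W$, then $K\cap W$ is connected in $T$, so it has a unique vertex of least depth. Start with $X=Z$. In each round, for every component of $G-X$ that meets $W$ and is not a bush, add that vertex to $X$. By Lemma 4 a round adds at most $k2^{|X|}$ vertices. After $j$ rounds, no component other than a bush contains a vertex of $W$ of depth less than $j$. So the process stops after boundedly many rounds, with $X$ of bounded size and $Z\subseteq X\subseteq W$.

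A component of $G-X$ that is not a bush now misses $W$. It is therefore a component of $G-W$ and has one or two neighbors. It misses $Z$, so it is not bad, and hence it is a strip. By Lemma 4 there are at most $k2^{|X|}$ such components. □

## 4 An exact LP for a fixed plan

In this section $G$ is any graph and $X$ is a frame of $G$.

Let $K$ be a bush with two ports $a,b$, and let $K_a,K_b$ be the two sides of the bridge $ab$. Call $K$ *sticky* if $\mu(K)>\mu(K_a)+\mu(K_b)$, and *loose* otherwise.

**Lemma 8** *Every optimal solution connects the ports of every sticky bush.*

**Proof :** Suppose $F$ does not connect $a$ and $b$, and let $F_0$ attain $\mu(K)$. Each block of $G[K]$ is an edge or a triangle. Compare the restrictions of $F$ and $F_0$ to a block. If one connects every pair that the other connects, give the former to $F^+$ and the latter to $F^-$. Otherwise they are two different single edges of a triangle, and we give both to $F^+$. Finally give $F^+$ all edges of $F$ outside $G[K]$.

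The total edge cost is unchanged, and $F^+$ connects every pair connected by $F$ or by $F_0$. Consider a pair connected by both. Its path in $F$ stays in $K$, since $F$ does not connect the ports. So its paths in $F$ and $F_0$ cross the same blocks between the same vertices, and $F^-$ connects the pair too. Hence
$$w(F^+)+w(F^-)\ge w(F)+\mu(K).$$
Since $ab\notin F^-$, we have $w(F^-)\le\mu(K_a)+\mu(K_b)<\mu(K)$. Thus $w(F^+)>w(F)$. □

**Plans.** A *plan* chooses a subset of the edges of $G[X]$. For each main block of each strip, it either declares the block *crossed* or chooses a *break*, which is a subset of the block's edges that does not connect its ends. A solution *agrees* with the plan if it uses exactly the chosen edges in $G[X]$ and in the broken blocks, and connects the ends of each crossed block inside that block. Every solution agrees with exactly one plan.

The *classes* of a plan are obtained from single vertices by merging the ends of every chosen edge and of every crossed block. A solution that agrees with the plan connects each class. A bush *straddles* if it has neighbors in different classes. The plan is *admissible* if

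- every straddling bush has exactly two neighbors, and
- the classes can be colored black and white so that these two neighbors always get different colors.

A solution $F$ *follows* an admissible plan if it agrees with the plan and, for every straddling bush $K$:

- (F1) $F\cap E(H_K)$ does not connect the two neighbors of $K$;
- (F2) if $K$ is sticky, then $F\cap E(H_K)$ connects its ports;
- (F3) if $K$ is loose and $F$ contains the edge between its ports, then $F$ contains an edge leaving $K$.

Fix an admissible plan and a coloring. Delete the unchosen edges of $G[X]$ and of the broken blocks. Our goal is a best solution that follows the plan.

**Splitting the straddling bushes.** Replace each straddling bush $K$, with neighbors $s,t$, by two copies of $G[K]$. The copy $K^s$ keeps the edges to $s$, and $K^t$ keeps the edges to $t$. Copies inherit edge costs, penalties, ports and root edges. Two copies of the same vertex have penalty zero, and each copied vertex is a class by itself.

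The edges not fixed by the plan are partitioned into *pieces*:

- each crossed main block and each side block of a strip;
- the set of root edges of each bush or copy, called its *root piece*;
- each remaining block of a bush or copy.

We now say which subsets of a piece are *allowed*. In a crossed block, these are the subsets connecting its ends. In the root piece of a copy of a sticky bush, they are the subsets connecting the ports. In the root piece of a copy of a loose bush, they are all subsets except $\{ab\}$. In other pieces all subsets are allowed.

A port is *attached* in $K^s$ if the edges bought in the root piece connect it to $s$, and likewise for $K^t$. A solution of the split instance is *valid* if it agrees with the plan, is allowed on every piece, and attaches no port in both copies.

The *units* of a loose straddling bush are $K_a$ and $K_b$. Any other straddling bush is a single unit. Let $\mu^*$ be the sum of $\mu(U)$ over all units $U$.

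**Lemma 9** *A valid solution of maximum profit yields, in polynomial time, a best solution following the plan.*

**Proof :** Let $F$ follow the plan. By (F1) and (F2), inside $H_K$ the ports of a unit are all connected to $s$ only, all to $t$ only, or all to neither. Place the edges that $F$ has in and at the unit into $K^t$ in the second case, and into $K^s$ otherwise. If $K$ is loose and $ab\in F$, both units go to the same copy, and so does $ab$. In the unused copy of each unit $U$, buy a set of profit $\mu(U)$. For a sticky bush this set contains $ab$. By (F2) and (F3) the result is valid, and its profit is $w(F)+\mu^*$.

Conversely, let $F'$ be valid. Every unit has a copy in which its ports are not attached. No edge of $F'$ leaves this copy of the unit; for a loose bush this holds because $\{ab\}$ is not allowed. Discard one such copy of each unit. The discarded profit is at most $\mu^*$. Exactly one copy of each vertex remains, and the remaining edges form a solution of the original instance that follows the plan. Its profit is at least $w(F')-\mu^*$. □

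**States.** Every piece meets at most three classes. The *state* of an allowed subset is the set of pairs of these classes that it connects, after each class is contracted. A state is empty, is a single pair, or is the set $\top$ of all pairs. Let $\varphi_B(\sigma)$ be the least cost of an allowed subset of piece $B$ with state $\sigma$. We consider only states that occur. The minimum is attained by at most three edges, so it is easy to compute.

**Lemma 10** *If $\{g\}$ and $\{g'\}$ are different single-pair states of $B$, then $\emptyset$ and $\top$ are states of $B$, and*
$$\varphi_B(\emptyset)+\varphi_B(\top)\le\varphi_B(\{g\})+\varphi_B(\{g'\}).$$

**Proof :** Let $A,A'$ attain the two costs on the right. The root piece of a copy of a sticky bush has only one single-pair state, so $B$ is not such a piece. If $B$ is not a crossed block, the sets $\emptyset$ and $A\cup A'$ prove the claim.

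Let $B$ be a crossed block with ends $u,v$. Suppose neither set contains $uv$. Then each contains a $u$–$v$ path of length at least two. By the definition of a strip these paths share an inner vertex, so the two states share a pair, a contradiction. Say $uv\in A$. Then $\{uv\}$ and $(A\setminus\{uv\})\cup A'$ are allowed and have states $\emptyset$ and $\top$. □

**The LP.** Consider the bipartite incidence graph of classes and pieces. After splitting, each bush has all its neighbors in one class. So does a strip without breaks. In a strip with a break, the deletions have separated its two neighbors inside $H_K$. Thus each bush, and each component of what remains of a strip, is joined to at most one class meeting $X$. Inside it, the pieces are arranged along the block tree. It follows that the incidence graph is a forest, and that each of its trees has at most one class meeting $X$. Give each tree the color of that class, or black if there is none.

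Let $d$ be a pair of vertices. If they lie in one class, every valid solution connects them. If their classes lie in different trees, none does. Otherwise let $P_d$ list the pairs $(B,g)$, where $B$ is a piece on the tree path between the two classes and $g$ is the pair of classes next to $B$ on this path. A valid solution connects $d$ if and only if the state of $B$ contains $g$ for all $(B,g)\in P_d$.

Up to an additive constant, the following LP is therefore a relaxation of the maximum profit of a valid solution. Here $d$ ranges over the pairs for which $P_d$ is defined, and $q_{B,g}$ abbreviates $\sum_{\sigma\ni g}y_{B,\sigma}$.

$$
\begin{aligned}
\text{maximize}\quad&\sum_d\pi_dz_d-\sum_{B,\sigma}\varphi_B(\sigma)\,y_{B,\sigma}\\
\text{subject to}\quad&\sum_\sigma y_{B,\sigma}=1&&\forall\text{ pieces }B&&(1)\\
&z_d\le q_{B,g}&&\forall d,\ (B,g)\in P_d&&(2)\\
&q_{B^s,\{s,a\}}+q_{B^t,\{t,a\}}\le1&&\forall\text{ ports }a\text{ of straddling bushes}&&(3)\\
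&y,z\ge0
\end{aligned}
$$

In (3), $B^s$ and $B^t$ are the root pieces of the two copies, and vertices stand for their classes.

**Theorem 11** *A best solution following a given admissible plan can be found in polynomial time.*

**Proof :** Solve the LP. Whenever a piece has positive weight on two single-pair states $\{g\},\{g'\}$, let $\eta$ be the smaller weight. Subtract $\eta$ from both, and add $\eta$ to each of $\emptyset$ and $\top$. By Lemma 10 the objective does not decrease. The values $q_{B,g}$ and $q_{B,g'}$ stay fixed and the third value grows, so (1) and (2) still hold. In the root piece of a copy $K^s$, the two pairs can only be $\{s,a\}$ and $\{s,b\}$, so (3) holds too. After at most two steps per piece, the states of positive weight in each piece are nested.

Choose $\tau$ uniformly in $(0,1)$. Give a piece $B$ in a black tree the state $\{g:q_{B,g}>\tau\}$, and a piece in a white tree the state $\{g:q_{B,g}>1-\tau\}$. Buy a cheapest allowed set with that state, along with the edges chosen by the plan.

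By nestedness, $B$ gets state $\sigma$ with probability $y_{B,\sigma}$. All pieces in $P_d$ use the same threshold, so $d$ is connected with probability $\min_{(B,g)\in P_d}q_{B,g}\ge z_d$. The two pieces in (3) have different colors, so attaching a port in both would require the left side of (3) to exceed $\tau+(1-\tau)=1$.

The solution is thus valid with probability one, and its expected profit is at least the LP bound. The values $q_{B,g}$ and $1-q_{B,g}$ cut $(0,1)$ into polynomially many intervals. Try one $\tau$ inside each, keep the best outcome, and apply Lemma 9. □

## 5 The Algorithm

A strip may have many breaks, so there can be exponentially many plans. However, only the outermost breaks of a strip interact with the rest of the graph.

**Lemma 12** *Fix $p$. Given a frame of order at most $p$, we can find in polynomial time a best solution among those that follow some admissible plan, or report that there is none.*

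**Proof :** Enumerate the chosen edges of $G[X]$. For each strip, enumerate either "no break" or its first and last break, which may coincide. Main blocks have at most four vertices, so there are polynomially many choices. Each choice determines how the classes partition $X$, and hence admissibility.

Consider a plan extending an admissible choice, and delete its unchosen edges. The components of the remaining graph are of three kinds:

1. a component between two consecutive breaks of a strip, determined by these two breaks;
2. a component containing an inner vertex of a broken block but neither end, determined by that break;
3. all other components, determined by the enumerated choice.

Each condition for following the plan concerns a single component, and profit is additive. So the best profit for the plan is the sum of the best profits of its components. Each of these is computed as in Theorem 11.

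For each strip form an acyclic digraph whose nodes are the possible breaks, with arcs from earlier blocks to later ones. Weight an arc by the profit of its component of the first kind, and a node by the profit of its components of the second kind. A maximum-weight path from the first break to the last gives the best completion of the plan in that strip. Apply Theorem 11 to each completed plan and return the best result. □

**Algorithm Exact**

**Input:** A PCGST instance on a connected graph with no $\Phi_k$, $\Gamma_k$ or $\Delta_k$ minor, for a fixed $k\ge3$.

**Output:** An optimal solution.

1. **find** a frame $X_0$ of order at most $p(k)$ by exhaustive search
2. **call** a bush of $X_0$ *rare* if it has at least three neighbors, or if it has two and fewer than $k$ bushes have this neighborhood
3. **let** $X_1$ arise from $X_0$ by absorbing all rare bushes
4. **for** each set of at most $p(k)$ bushes of $X_1$, absorb them to get a frame $X_2$, and apply Lemma 12 to $X_2$
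5. **return** the best solution found

## 6 Analysis

**Theorem 13** *Algorithm Exact runs in polynomial time and returns an optimal solution.*

**Proof :** The frame $X_0$ exists by Theorem 7. Any three of its vertices are adjacent to fewer than $3k$ common bushes, because $K_{3,3k}$ contains $\Delta_k$. So the number of rare bushes and the order of every $X_2$ are bounded in terms of $k$. This gives the running time.

Every bush of $X_1$ has at most two neighbors. If it has two, they lie in $X_0$, and at least $k$ bushes have this neighborhood.

Let $F$ be an optimal solution that is a forest. Call a bush $K$ of $X_1$ with two neighbors *traversed* if $F\cap E(H_K)$ connects them. Since $F$ is acyclic, at most $|X_0|$ bushes are traversed. Consider the iteration that absorbs exactly these, and the plan for $X_2$ with which $F$ agrees.

No path of $F$ between vertices of $X_2$ enters a bush of $X_2$. Hence two vertices of $X_2$ lie in the same class if and only if $F$ connects them. In particular, if a bush straddles, no bush with the same neighborhood was traversed, so at least $k$ such bushes remain.

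Form a simple graph on the classes by joining two classes when a bush straddles them. Suppose this graph has a cycle. The vertices of $X_2$ in each class are joined by a subtree of $F$ that avoids all bushes, and these subtrees are disjoint. Contract the subtrees and the straddling bushes. We obtain a cycle of length at least three in which each edge is replaced by $k$ paths of length two. This graph has a $\Delta_k$ minor, a contradiction. So the graph on the classes is a forest, and the plan is admissible.

Condition (F1) holds because no remaining bush is traversed. Let $K$ be a sticky straddling bush. By Lemma 8, $F$ has a path between its ports. If this path leaves $K$, it leaves and returns through the same neighbor, because $F$ does not connect the two neighbors. Thus (F2) holds.

If (F3) fails for a loose bush $K$, then $K$ is a union of components of $F$. Replace the edges of $F$ in $K$ by optimal solutions for $K_a$ and $K_b$. This loses no profit and affects no other condition. So some optimal solution follows the plan, and Lemma 12 finds one. □

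A disconnected graph is treated one component at a time. In each of the three families, every member is a minor of the next, so a class that omits one member omits all later ones. Part 3 of Theorem 1 follows.

## 7 The Approximation Scheme

When thick triangles are present, the black and white coloring may not exist. We can then remove all straddling at a small cost.

**Theorem 14** *For each fixed $k$, PCGST has a PTAS on graphs with no $\Phi_k$ minor and no $\Gamma_k$ minor.*

**Proof :** We may assume that $k\ge3$ and that $G$ is connected. Find a frame $X$ of order at most $p=p(k)$. The 3-approximation of [12] gives a number $\Lambda$ with $\mathrm{OPT}\le\Lambda\le3\,\mathrm{OPT}$, and we may assume $\Lambda>0$. Put $\delta=\epsilon\Lambda/(9p)$, and call an edge *expensive* if it costs more than $\delta$.

An optimal solution $F^*$ has at most $9p/\epsilon$ expensive edges. By enumeration, guess the bushes that have an expensive root edge in $F^*$, and absorb them. Delete the expensive root edges of all other bushes of $X$. The resulting graph $G'$ contains $F^*$. Each component of what remains of a bush is again a bush, so the enlarged set $X'$ is a frame of $G'$.

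Any two distinct neighbors of a bush of $X'$ in $G'$ lie in $X$. They are joined through that bush by a path of at most three root edges, of cost at most $3\delta$. Choose a maximal collection of such paths whose pairs of ends form a forest on $X$. There are fewer than $p$ of them. Adding them to $F^*$ gives a solution $F$ of cost at most
$$\mathrm{OPT}+3p\delta\le(1+\epsilon)\,\mathrm{OPT}.$$

Absorb the bushes used by these paths, obtaining a frame $X''$ of $G'$ whose order is bounded in terms of $k$ and $\epsilon$. The paths now lie in $G'[X'']$. By maximality, no bush straddles in the plan with which $F$ agrees. That plan is admissible and $F$ follows it. The construction of $G'$ and $X''$ depends only on the guess, so Lemma 12 finds a solution at least as good as $F$. □

## 8 Hardness

Both reductions start from Max-Cut on cubic graphs, which is APX-hard [2]. Let $H$ be a cubic graph with $n$ vertices and $m=3n/2$ edges. Its maximum cut has size $\kappa\ge3n/4$.

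**Theorem 15** *PCGST is APX-hard on flowers and on chains.*

**Proof :** For each vertex $i$ of $H$ take a 4-cycle $s_ia_it_ib_i$. Identify all $s_i$ to get a flower, or identify each $t_i$ with $s_{i+1}$ to get a chain. Every edge costs 3 and every pair $(s_i,t_i)$ has penalty 6. For each edge $ij$ of $H$, the pairs $(a_i,b_j)$ and $(b_i,a_j)$ have penalty 1.

Any solution can be normalized without raising its cost. First, if $s_i$ and $t_i$ are not connected, buy a two-edge path between them. Then keep exactly one such path in each cycle. Dropping the surplus edges of a cycle saves at least 3. It disconnects only the other middle vertex, whose penalties sum to 3.

A normalized solution selects $a_i$ or $b_i$ for each $i$, and so defines a cut of $H$. If this cut has size $x$, the solution costs $6n+2m-x=9n-x$. A $(1+\epsilon)$-approximate solution therefore gives a cut of size at least $\kappa-9\epsilon n\ge(1-12\epsilon)\kappa$. □

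**Theorem 16** *PCGST is strongly NP-hard on subgraphs of thick triangles.*

**Proof :** Call the hubs $1,2,3$. A *variable* with domain $\{i,j\}$ is a pair of twin vertices, each adjacent to hubs $i$ and $j$. For each vertex $v$ of $H$ create four variables
$$x_v\in\{1,2\},\qquad y_v\in\{2,3\},\qquad z_v\in\{3,1\},\qquad x'_v\in\{1,2\}.$$
The graph is a subgraph of $\Delta_{4n}$. Put $R=m+1$ and $M=12nR+m+1$. Each edge costs $M$ and each twin pair has penalty $3M$. The remaining penalties, defined below, sum to $M-1$.

An optimal solution connects all twin pairs, since connecting one costs at most $2M$. So it buys an edge at each of the $8n$ twins. Attaching each twin pair to one hub costs less than $8nM+M$ in total, so an optimal solution buys no further edge. Hence the hubs lie in different components, and each variable selects one hub. The optimum is the selection that connects the largest amount of remaining penalty.

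Represent each variable by one of its twins. To *couple* two variables whose domains share exactly one hub $h$, put penalty $2R$ between them, and penalty $R$ between each of them and its hub other than $h$. The connected amount is $2R$ if both or neither select $h$, and is $R$ otherwise.

Couple $x_v$ with $y_v$, $y_v$ with $z_v$, and $z_v$ with $x'_v$. All three couplings yield $2R$ exactly when $(x_v,y_v,z_v,x'_v)$ is $(2,2,1,1)$ or $(1,3,3,2)$. In both cases $x'_v\ne x_v$.

Finally orient $H$ arbitrarily, and put penalty 1 between $x_u$ and $x'_v$ for each arc $uv$. Since $R>m$, every coupling yields $2R$ in an optimal solution. The pair of an arc $uv$ is then connected exactly when $x_u\ne x_v$. So the largest connected amount is $6nR+\kappa$. All numbers are polynomial in $n$. □

Theorems 13–16 together prove Theorem 1.

## 9 Discussion and open problems

The three families represent two sources of hardness. A 4-cycle offers a choice between two routes through different vertices, and many such choices within one component encode Max-Cut. A thick triangle encodes choices between three components. That encoding works only when joining two hubs costs more than all the choices are worth, which explains why it does not survive approximation.

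None of the families can be dropped from Theorem 1. Minors of flowers and chains have no 6-cycle, so they exclude $\Delta_1$. Minors of thick triangles have vertex cover number at most three, so they exclude $\Phi_3$ and $\Gamma_3$. Minors of flowers have no long paths, so they exclude long chains. Finally, $\Phi_3$ is not a minor of a chain. Its petals would use three 4-cycles of the chain, and the branch set of the center would contain two vertices of the middle one.

Our bound on $p(k)$ is enormous, and the right exponent for a given class is open. We also do not know whether the scheme of Theorem 14 can run in time $f(\epsilon)\,n^{O(1)}$ on each fixed class.

## A Proof of Lemma 6

**Proof :** Suppose a 3-connected graph has a path $v_1\dots v_\ell$ and no $m$-fan minor. Partition its vertices into connected *layers* $L_1,\dots,L_\ell$ with $v_i\in L_i$. The union of an interval of layers is connected. So, for two disjoint intervals, fewer than $m$ layers of one are adjacent to the other. In particular, fewer than $2m$ layers of an interval have a neighbor outside it.

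Put $r=m(2m+4)+2$. If $\ell$ is large enough, we can therefore choose non-empty intervals
$$[2,\ell-1]=I_0\supset I_1\supset\dots\supset I_r$$
such that no layer of $I_j$ has a neighbor outside $I_{j-1}$. The difference $I_{j-1}\setminus I_j$ consists of a non-empty left interval and a non-empty right interval. Let $A_j$ and $B_j$ be their vertex sets. For $1<j<r$, all neighbors of $A_j$ lie in sets $A_i$ or $B_i$ with $|i-j|\le1$.

The union of all $B_j$ is connected, so fewer than $m$ of the sets $A_j$ are adjacent to it. Hence there is a run of $2m+3$ consecutive sets $A_j$, each having neighbors only in $A_{j-1}\cup A_{j+1}$.

By Menger's theorem, three disjoint paths lead from the union of the three middle sets to the outside of the run. Stop each when it first leaves the run. Two of them leave at the same end, so both meet each of the $m$ sets on that side. Each of these sets is connected, and so contains a path joining the two paths and internally disjoint from them. Using one of the two paths as the hub and the other as the rim, we obtain an $m$-fan minor, a contradiction. □

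## B Dependence of the exponent on the class

Steiner forest can be solved in time $2^{O(k)}n^{O(1)}$ on graphs with feedback edge number $k$ [11]. Penalties change this.

**Theorem 17** *Assuming ETH, PCGST on $k$ cycles sharing one vertex has no $f(k)\,n^{o(k)}$ algorithm for any computable $f$.*

**Proof :** This lower bound holds for deciding whether a graph $H$ with $k$ color classes of size $N\ge2$ has a clique with one vertex from each class [8].

For each color take a cycle of length $2N$ through the common vertex $r$. Its vertices alternate between the $N$ vertices of that color and $N$ *posts*, one of which is $r$. Each edge of $H$ becomes a pair with penalty 1. Each vertex $u$ of $H$ has penalty $kN-\deg_H(u)$ with $r$. Let $M$ be one more than the sum of these penalties. Every cycle edge costs $M$, and every post other than $r$ has penalty $3NM$ with $r$.

An optimal solution connects all posts to $r$. It can therefore omit at most two edges of a cycle, and it can omit two exactly when they meet at a vertex of $H$. By the choice of $M$, it omits two edges in every cycle. So it isolates a set $S$ with one vertex of each color, and connects everything else. The penalty it pays is
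$$\sum_{u\in S}\bigl(kN-\deg_H(u)\bigr)+\Bigl(\sum_{u\in S}\deg_H(u)-|E(H[S])|\Bigr)=k^2N-|E(H[S])|.$$
The minimum of this expression equals $k^2N-\binom k2$ if and only if the desired clique exists. □
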